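\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\alph*),font=\normalfont\bfseries,leftmargin=0.9cm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\xb}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp rates and optimality of high-order proximal-point methods\\ for uniformly quasiconvex functions}
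\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case behavior of the high-order proximal-point algorithm (HiPPA) of order $p>1$ on uniformly quasiconvex functions with modulus $\phi(t)\ge\rho t^q$, $q\ge2$. Ahookhosh, Iusem, Kabgani, and Lara proved linear and superlinear rates for $p\ge q$, in part under a lower threshold on the proximal parameter. We show the following. (i)~For all $p$, $q$, and proximal parameters, HiPPA obeys an explicit one-step bound that is attained. The resulting global iteration complexity is sharp up to a factor depending only on $p$ and $q$. (ii)~For $p\ge2$, no deterministic or randomized method that uses the same proximal operator has a better dimension-free complexity, again up to such a factor. In particular, the classical proximal-point algorithm cannot be accelerated on strongly quasiconvex functions. For $p<2$, a relaxed variant is faster than HiPPA by a power of the iteration counter. (iii)~For $2<p<q$, the error after $k$ steps is $\mathcal O(k^{-(p-1)/(q-p)})$ in each fixed dimension, whereas its worst case over all dimensions is of order $k^{-p/(2(q-p))}$.
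\end{abstract}

\noindent\textbf{Key words.} uniformly quasiconvex functions, high-order proximal method, worst-case convergence rate, oracle complexity, acceleration

\smallskip
\noindent\textbf{MSC codes.} 65K05, 90C26, 90C60

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in C}\ f(x),
\end{equation}
in which $f:\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous (lsc) and finite on the nonempty closed convex set $C$. The method under study is the high-order proximal-point algorithm
\begin{equation}\label{eq:hippa}\tag{HiPPA}
x^{k+1}\in\prox^p_{\gamma_k f}(C,x^k):=\argmin_{y\in C}\Big(f(y)+\frac1{p\gamma_k}\norm{x^k-y}^p\Big),\qquad x^0\in C,
\end{equation}
of order $p>1$ with parameters $\gamma_k>0$. For $p=2$ this is the proximal-point algorithm (PPA) of \cite{Martinet,Rockafellar}. For other orders in convex optimization, see \cite{Nesterov,OBLP}. The objective is assumed to be \emph{uniformly quasiconvex} on $C$ with modulus $\phi$ \cite{Polyak,VNC}, that is,
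\begin{equation}\label{eq:uqc}
f(\lambda x+(1-\lambda)y)+\lambda(1-\lambda)\phi(\norm{x-y})\le\max\{f(x),f(y)\}\qquad\forall x,y\in C,\ \lambda\in[0,1].
\end{equation}
A quadratic modulus gives the strongly quasiconvex functions, on which PPA converges to the minimizer \cite{Lara} at a linear rate \cite{Pischke,AIKL,KL}.

Our starting point is the rate theorem of Ahookhosh, Iusem, Kabgani, and Lara \cite[Theorem~4.9]{AIKL}. Let $f$ be coercive, $\phi(t)\ge\rho t^q$, $\gamma_k\ge\gamma$, and $\nu:=\gamma\rho$. For the distance to the minimizer, that theorem gives
\begin{itemize}
\item the local linear factor $\nu^{-1/(p-1)}$ if $1<q\le p<2$ and $\nu>1$;
\item the linear factor $(1+\nu)^{-1}$ if $p=q=2$;
\item the linear factor $(\nu+2^{1-3p/2}/p)^{-1/(p-1)}$ if $p=q>2$ and $\nu>1$;
\item superlinear convergence of order $(p-1)/(q-1)$ if $p>q\ge2$.
\end{itemize}
It does not cover $p<q$, nor $p=q\ne2$ with $\nu\le1$. As noted in \cite{AIKL}, it also gives no bound on the time needed to enter the superlinear phase. No lower bounds accompany these rates.

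More is known for other function classes. For differentiable uniformly convex functions, Lee and Park \cite{LP} obtain sublinear, linear, and superlinear rates according to the sign of $p-q$; see also \cite{OBLP}. For quasar-convex functions, a class not comparable with \eqref{eq:uqc}, HiPPA and its inexact version are analyzed in \cite{ABKLY,KLA}. The exponents $1/(p-1)$ and $2/p$ that appear below also occur in the upper bounds of \cite{ABKLY}.

In convex optimization the plain iteration is not the best use of the proximal operator, because it can be accelerated \cite{Guler,Nesterov}. On strongly convex functions with $\nu\le1$, acceleration lowers the number of PPA steps from $\nu^{-1}$ to $\nu^{-1/2}$, up to logarithms \cite[Section~5.4]{DST}. Relaxed and inertial variants have also been proposed for strongly quasiconvex functions. The survey \cite{GLM} reports that parameter choices taken from the convex case gave no speed-up in the situations examined. This raises the question of whether any method can accelerate HiPPA under \eqref{eq:uqc}.

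\subsection{Contribution}
\begin{enumerate}[label=(\roman*)]
\item \textbf{Sharp rates for all orders and parameters.} We find the exact one-step contraction of HiPPA (Theorem~\ref{th:rates} and Proposition~\ref{pr:exact}). It removes the condition $\nu>1$, improves the linear factors above for $p\ne2$, and covers $p<q$. It also gives the iteration complexity from an arbitrary starting point, including the entry phase (Theorem~\ref{th:complexity}).

\item \textbf{HiPPA is optimal exactly when $p\ge2$.} Let $p,q\ge2$. We prove that no method making $N$ proximal queries with parameters at most $\gamma$ can beat the dimension-free guarantee that HiPPA has after $N$ steps with parameter $K\gamma$, where $K$ depends only on $p$ and $q$ (Theorem~\ref{th:lower}). The queries may be arbitrary and randomized. This determines the oracle complexity in the sublinear, linear, and superlinear regimes at once, with no logarithmic gap (Corollary~\ref{co:minimax}). To our knowledge, the result is new even for $p=q=2$. For $p<2\le q$, HiPPA is not optimal (Proposition~\ref{pr:relaxed}).

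\item \textbf{The effect of the dimension.} For $2<p<q$, the sharp exponent of the sublinear rate is $(p-1)/(q-p)$ in every fixed dimension, but only $p/(2(q-p))$ uniformly in the dimension. No such gap exists for uniformly convex functions (Remark~\ref{re:dimension}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and quotes two known results. Section~\ref{sec:uqc} collects properties of uniformly quasiconvex functions. Rates and complexity bounds are derived in Section~\ref{sec:rates}, and their optimality is treated in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

The norm on $\R^n$ is Euclidean, $\mathbf B(x;r)$ is the open ball, $\Nz:=\mathbb N\cup\{0\}$, and $t_+:=\max\{t,0\}$. We set $\norm{x}^{p-2}x:=0$ for $x=0$, and we drop $C$ from $\prox^p_{\gamma f}(C,x)$ when $C=\R^n$. For positive quantities, $X\asymp Y$ means that $X/Y$ lies between two positive constants that depend only on $p$ and $q$.

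A \emph{modulus} is a nondecreasing function $\phi:[0,\infty)\to[0,\infty]$ that vanishes exactly at $0$. A function is \emph{uniformly convex} with modulus $\phi$ if \eqref{eq:uqc} holds with $\lambda f(x)+(1-\lambda)f(y)$ on the right. This property implies \eqref{eq:uqc} and is preserved under the addition of a convex function.

\begin{fact}[{Powers of the norm; \cite[Example~10.16]{BC}, \cite[Example~3.2]{AIKL}}]\label{fa:norm}
For $q\ge2$ and every $n$, the function $\norm{\cdot}^q$ is uniformly convex on $\R^n$ with modulus $\sigma_qt^q$, where $\sigma_q:=2^{1-3q/2}$.
\end{fact}

A curve $\xi$ in $\R^n$ is \emph{self-contracted} if $\norm{\xi(t_2)-\xi(t_3)}\le\norm{\xi(t_1)-\xi(t_3)}$ whenever $t_1\le t_2\le t_3$.

\begin{fact}[{Self-contracted curves; \cite[Theorem~3.3]{DDDL}}]\label{fa:length}
There is a constant $\Lambda_n\ge1$, depending only on $n$, such that every self-contracted curve contained in a closed ball of radius $r$ in $\R^n$ has length at most $\Lambda_nr$.
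\end{fact}

\section{Uniform quasiconvexity: Calculus and admissible moduli}\label{sec:uqc}

Our worst-case functions are assembled with the following rules.

\begin{proposition}[Calculus rules]\label{pr:calculus}
The following statements hold:
\begin{enumerate}
\item A maximum of finitely many uniformly quasiconvex functions with modulus $\phi$ is uniformly quasiconvex with modulus $\phi$.
\item If a real-valued function $\psi$ is uniformly quasiconvex with modulus $\phi$ and $\beta:\R\to\R$ is nondecreasing, then $\psi+\beta\circ\psi$ is uniformly quasiconvex with modulus $\phi$.
\item For $q\ge2$, $c\in\R^n$, and $r\ge0$, the function $y\mapsto(\norm{y-c}^2+r^2)^{q/2}$ is uniformly convex with modulus $\sigma_qt^q$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take the maximum of the inequalities \eqref{eq:uqc}.

(b) Let $z=\lambda x+(1-\lambda)y$ and $\psi(y)\le\psi(x)$. Then $\psi(z)+\lambda(1-\lambda)\phi(\norm{x-y})\le\psi(x)$, and hence $\beta(\psi(z))\le\beta(\psi(x))$. Add the two inequalities.

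(c) Apply Fact~\ref{fa:norm} in $\R^{n+1}$ to the points $(y-c,r)$.
\end{proof}

The next proposition shows that coercivity need not be assumed for power moduli, and that degrees $q<2$ occur only in one-dimensional problems. The analogous statements for uniformly convex functions are classical.

\begin{proposition}[Coercivity and admissible moduli]\label{pr:moduli}
Let $f$ be as in \eqref{eq:problem} and uniformly quasiconvex on $C$ with modulus $\phi$.
\begin{enumerate}
\item If $\phi(t)/t\to\infty$ as $t\to\infty$, then the sublevel sets of $f$ in $C$ are compact, and $f$ has a unique minimizer on $C$.
\item If $C$ is not contained in a line, then $\liminf_{t\downarrow0}\phi(t)/t^2<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The set $\{x\in C\mid f(x)\le a\}$ is closed and convex. If it is unbounded, it contains a ray $\{x+tu\mid t\ge0\}$ with $\norm u=1$. Then $f(x+u)\le a-t^{-1}(1-t^{-1})\phi(t)$ for all $t>1$, which is impossible. Hence a minimizer exists, and it is unique by \eqref{eq:uqc}.

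(b) The set $C$ contains a nondegenerate closed triangle. On it, $f$ is bounded above by quasiconvexity and bounded below by lower semicontinuity. Let $\Delta$ be the oscillation of $f$ there. Inscribe a regular $m$-gon in a disc of radius $r>0$ contained in the triangle, and replace it $m^2$ times by the polygon formed by the midpoints of its sides. Each replacement multiplies the circumradius by $\cos(\pi/m)$, so all sides that occur have length at least $t_m:=2r\sin(\pi/m)\cos^{m^2}(\pi/m)$. By \eqref{eq:uqc}, each replacement lowers the largest value of $f$ at a vertex by at least $\phi(t_m)/4$. Thus $m^2\phi(t_m)\le4\Delta$, while $mt_m\to2\pi re^{-\pi^2/2}>0$.
\end{proof}

\section{High-order proximal-point algorithm}\label{sec:rates}

In this section $p>1$ and $q>1$. The function $f$ is as in \eqref{eq:problem}, is uniformly quasiconvex on $C$ with modulus $\phi$, and has a minimizer $\xb$ on $C$. The proximal subproblems are then lsc and coercive, so their solution sets are nonempty and compact.

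\subsection{Convergence rate analysis}

The rates are governed by the function
\begin{equation}\label{eq:Theta}
\Theta_p(\mu):=\min\Big\{\big(1+\zeta^2+2\mu\zeta^{2-p}\big)^{1/2}\ \Big|\ \zeta\ge\mu^{1/(p-1)}\Big\},\qquad\mu>0.
\end{equation}
To describe its size, we put
\[
\theta:=\max\Big\{\frac1{p-1},\frac2p\Big\}=\begin{cases}1/(p-1),&p\le2,\\ 2/p,&p\ge2,\end{cases}
\qquad
\omega(\mu):=\begin{cases}\mu^\theta,&\mu\le1,\\ 1+\log\mu,&\mu\ge1.\end{cases}
\]

\begin{lemma}[The contraction function]\label{le:Theta}
The following statements hold:
\begin{enumerate}
\item $\Theta_p$ is continuous and strictly increasing, $\max\{1,\mu^{1/(p-1)}\}<\Theta_p(\mu)\le1+\mu^{1/(p-1)}$, and
\begin{equation}\label{eq:closed}
\Theta_p(\mu)=\begin{cases}
1+\mu^{1/(p-1)}&\text{if }\mu^{1/(p-1)}\ge p-2,\\[1mm]
\Big(1+\frac p{p-2}\big((p-2)\mu\big)^{2/p}\Big)^{1/2}&\text{otherwise.}
\end{cases}
\end{equation}
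\item If $p\ge2$, then $\Theta_p(\mu)^2-1\ge\max\{\mu^{2/p},\mu^{2/(p-1)}\}$.
\item $\Theta_p(\mu)=1+(c_p+o(1))\mu^\theta$ as $\mu\downarrow0$, for some $c_p>0$, and $\log\Theta_p(\mu)\asymp\omega(\mu)$ on $(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The derivative of $\zeta^2+2\mu\zeta^{2-p}$ is $2\zeta^{1-p}(\zeta^p-(p-2)\mu)$. At $\zeta_0:=\mu^{1/(p-1)}$ we have $\zeta_0^p=\mu\zeta_0$. Hence the minimizer in \eqref{eq:Theta} is $\zeta_0$ if $\zeta_0\ge p-2$, and $((p-2)\mu)^{1/p}$ otherwise. This gives \eqref{eq:closed}. Both branches are strictly increasing, and both equal $p-1$ when $\zeta_0=p-2$. The two bounds follow from \eqref{eq:Theta}.

(b) Every feasible $\zeta$ satisfies $\zeta^2\ge\mu^{2/(p-1)}$. If $\zeta\ge\mu^{1/p}$, then $\zeta^2\ge\mu^{2/p}$. Otherwise $\mu\zeta^{2-p}\ge\mu^{2/p}$.

(c) The expansion follows from \eqref{eq:closed}. The ratio $\log\Theta_p/\omega$ is continuous and positive, with limit $c_p$ at $0$ and limit $1/(p-1)$ at $\infty$.
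\end{proof}

Part (a) of the next lemma is a proximal form of the first-order condition in \cite{VNC}; for $p=2$ and $z=\xb$ it appears in \cite{AIKL}. For every $p$, we insert it into the expansion of the squared distance.

\begin{lemma}[One proximal step]\label{le:step}
Let $x\in\R^n$, $\gamma>0$, $y\in\prox^p_{\gamma f}(C,x)$, $s:=\norm{x-y}$, and $r:=\norm{y-\xb}$.
\begin{enumerate}
\item If $z\in C$ and $f(z)\le f(y)$, then $\ip{s^{p-2}(x-y)}{y-z}\ge\gamma\phi(\norm{y-z})$.
\item If $r>0$ and $\mu:=\gamma\phi(r)/r^p$, then $s\ge r\mu^{1/(p-1)}$ and $\norm{x-\xb}\ge r\,\Theta_p(\mu)$.
\item $f(y)-f(\xb)\le\norm{x-\xb}^{p-1}r/\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Comparing $y$ with $y+\lambda(z-y)$ in the subproblem and using \eqref{eq:uqc}, we get
\[
p\gamma\lambda(1-\lambda)\phi(\norm{y-z})\le\norm{x-y+\lambda(y-z)}^p-\norm{x-y}^p,\qquad\lambda\in(0,1).
\]
Divide by $p\lambda$ and let $\lambda\downarrow0$.

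(b) Take $z=\xb$ in (a). The Cauchy--Schwarz inequality gives $s^{p-1}r\ge\mu r^p$, so $\zeta:=s/r\ge\mu^{1/(p-1)}$. Moreover,
\[
\norm{x-\xb}^2=r^2+s^2+2\ip{x-y}{y-\xb}\ge r^2\big(1+\zeta^2+2\mu\zeta^{2-p}\big)\ge r^2\Theta_p(\mu)^2.
\]

(c) Comparing $y$ with $\xb$ and using the convexity of $t\mapsto t^p$ yields
\[
p\gamma(f(y)-f(\xb))\le\norm{x-\xb}^p-s^p\le p\norm{x-\xb}^{p-1}(\norm{x-\xb}-s)\le p\norm{x-\xb}^{p-1}r.\qedhere
\]
\end{proof}

For $\nu>0$, let $\Psi_\nu(t):=t\,\Theta_p(\nu t^{q-p})$ and $\Psi_\nu(0):=0$. On the two branches of \eqref{eq:closed}, $\Psi_\nu(t)$ equals
\[
t+(\nu t^{q-1})^{1/(p-1)}\qquad\text{and}\qquad\Big(t^2+\tfrac p{p-2}\big((p-2)\nu t^q\big)^{2/p}\Big)^{1/2},
\]
respectively. Hence $\Psi_\nu$ is an increasing homeomorphism of $[0,\infty)$, and $\Psi_\nu(t)>t$ for $t>0$. Given $R>0$, we define positive sequences $R_k=R_k(\nu)$ and $S_k=S_k(\nu)$ by
\begin{equation}\label{eq:RS}
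R_0=S_0=R,\qquad\Psi_\nu(R_{k+1})=R_k,\qquad S_{k+1}+(\nu S_{k+1}^{q-1})^{1/(p-1)}=S_k.
\end{equation}
Both decrease strictly to $0$, and they coincide when $p\le2$.

\begin{theorem}[Convergence rates]\label{th:rates}
Let $\{x^k\}_{k\in\Nz}$ be generated by \eqref{eq:hippa} with $\gamma_k\ge\gamma>0$, and put $e_k:=\norm{x^k-\xb}$. Suppose that $e_0\le R$ and that $\phi(t)\ge\rho t^q$ on $[0,R]$ for some $\rho>0$. Let $\nu:=\gamma\rho$. Then, for all $k\ge1$,
\begin{equation}\label{eq:main}
\Psi_\nu(e_k)\le e_{k-1},\qquad e_k\le R_k(\nu),\qquad f(x^k)-f(\xb)\le2^{p-1}E(R_k(\nu)),
\end{equation}
where $E(t):=\max\{t^p/\gamma,\rho t^q\}$. Moreover, the following statements hold:
\begin{enumerate}
\item If $p<q$ and $\beta:=\theta(q-p)$, then $R_k(\nu)\sim(\beta c_p\nu^\theta k)^{-1/\beta}$ as $k\to\infty$.
\item If $p=q$, then $e_{k+1}\le e_k/\Theta_p(\nu)$ for all $k\in\Nz$. Thus the rate is linear for every $\nu>0$.
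\item If $p>q$, then $e_{k+1}\le\nu^{-1/(q-1)}e_k^{(p-1)/(q-1)}$ for all $k\in\Nz$.
\item For all $p$ and $q$, $e_k\le\Lambda_nS_k(\Lambda_n^{1-p}\nu)$. If $p<q$, this bound is $\mathcal O(k^{-(p-1)/(q-p)})$, with a constant that depends on $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{le:step}(b), the sequence $\{e_k\}$ is nonincreasing, so $\phi(e_k)\ge\rho e_k^q$ for all $k$. The same lemma and the monotonicity of $\Theta_p$ give $\Psi_\nu(e_k)\le e_{k-1}$. Induction gives $e_k\le R_k$. With $\mu:=\nu R_k^{q-p}$, Lemmas~\ref{le:step}(c) and~\ref{le:Theta}(a) yield
\[
f(x^k)-f(\xb)\le\frac{R_{k-1}^{p-1}R_k}{\gamma}=\frac{R_k^p}{\gamma}\Theta_p(\mu)^{p-1}\le2^{p-1}\frac{R_k^p}\gamma\max\{1,\mu\}=2^{p-1}E(R_k).
\]

(a) Since $R_k\to0$, Lemma~\ref{le:Theta}(c) gives
\[
R_{k+1}^{-\beta}-R_k^{-\beta}=R_{k+1}^{-\beta}\Big(1-\Theta_p(\nu R_{k+1}^{q-p})^{-\beta}\Big)\longrightarrow\beta c_p\nu^\theta.
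\]
The claim follows by summation.

(b), (c) These follow from $\Psi_\nu(e_{k+1})\le e_k$. For (c), use $\Theta_p(\mu)\ge\mu^{1/(p-1)}$.

(d) We follow the treatment of the convex PPA in \cite{DDDL}. Let $z\in[x^j,x^{j+1}]$ and $i<j$. The values $f(x^k)$ are nonincreasing, so $f(z)\le f(x^j)\le f(x^{i+1})$. Lemma~\ref{le:step}(a) gives $\ip{x^i-x^{i+1}}{x^{i+1}-z}\ge0$. Hence the distance to $z$ does not increase along $[x^i,x^{i+1}]$. It does not increase along $[x^j,z]$ either, so the polygonal curve through the iterates is self-contracted.

The part of this curve from $x^k$ on lies in the closed ball of radius $e_k$ around $\xb$ and converges to $\xb$. By Fact~\ref{fa:length}, its length $\ell_k$ satisfies $e_k\le\ell_k\le\Lambda_ne_k$. Put $t_k:=\ell_k/\Lambda_n\le e_k$. By Lemma~\ref{le:step}(b),
\[
t_k-t_{k+1}=\frac{\norm{x^k-x^{k+1}}}{\Lambda_n}\ge\frac{(\nu e_{k+1}^{q-1})^{1/(p-1)}}{\Lambda_n}\ge\big(\Lambda_n^{1-p}\nu\,t_{k+1}^{q-1}\big)^{1/(p-1)}.
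\]
As $t_0\le R$, induction gives $t_k\le S_k(\Lambda_n^{1-p}\nu)$, and $e_k\le\Lambda_nt_k$. For $p<q$, the computation in (a) shows that
\begin{equation}\label{eq:Sasymp}
S_k(\nu)\sim\Big(\tfrac{q-p}{p-1}\,\nu^{1/(p-1)}k\Big)^{-(p-1)/(q-p)}
\end{equation}
for every $\nu>0$, which completes the proof.
\end{proof}

We next show that the one-step bound in \eqref{eq:main} and the exponent in (d) cannot be improved. The first example uses the quotient construction of \cite[Proposition~4.1]{ILMY}.

\begin{proposition}[Exactness]\label{pr:exact}
Let $q\ge2$, $\gamma,\rho,R>0$, $\nu:=\gamma\rho$, and $\gamma_k=\gamma$ for all $k$.
\begin{enumerate}
\item There is a problem \eqref{eq:problem} in $\R^2$ with modulus $\rho t^q$, and a point $x^0\in C$, such that $e_0=R$ and $e_1=R_1(\nu)$.
\item The function $f:=(\rho/\sigma_q)\norm\cdot^q$ has modulus $\rho t^q$ on $C=\R^n$, and $e_0=R$ implies $e_k=S_k(q\nu/\sigma_q)$ for all $k$.
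\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $r:=R_1(\nu)$ and $\mu:=\nu r^{q-p}$, let $\zeta$ be the minimizer in \eqref{eq:Theta}, and put $s:=r\zeta$. Since $s^{p-1}/\gamma\ge\rho r^{q-1}$, there is a vector $g=(g_1,g_2)$ with $g_1=\rho r^{q-1}$, $g_2\ge0$, and $\norm g=s^{p-1}/\gamma$. Put $y:=(r,0)$ and $x^0:=y+sg/\norm g$. Then $\norm{x^0}^2=r^2(1+\zeta^2+2\mu\zeta^{2-p})=R^2$. Let $C$ be the closed disc of radius $R$ around $0$, and set
\[
h(z):=\norm z^2+\frac{rg_2}{g_1}|z_2|,\qquad D:=\{z\mid h(z)\le rz_1\},\qquad\tilde f(z):=M\big(r^2+h(z)-rz_1\big),
\]
where $M:=\max\{\rho(2R)^{q-2},\,2\norm gR/r^2\}$. The closed convex set $D$ lies in the disc with diameter $[0,y]$, so $0<z_1\le r$ on $D\setminus\{0\}$. Define
\[
f(0):=0,\qquad f(z):=g_1h(z)/z_1\ \text{ on }D\setminus\{0\},\qquad f:=\tilde f\ \text{ outside }D.
\]
On $D$ we have $0\le f\le g_1r\le\frac34Mr^2\le\tilde f\le Mr^2$, while $f>Mr^2$ outside $D$. Hence $f$ is lsc, $f\le\tilde f$, and $\xb=0$.

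To verify \eqref{eq:uqc}, let $u\ne v$ be in $C$, $\lambda\in(0,1)$, $z:=\lambda u+(1-\lambda)v$, and $a:=\max\{f(u),f(v)\}$. If $u,v\in D$, then $0<z_1\le r$, $\norm{u-v}\le r$, and
\[
g_1h(z)+g_1\lambda(1-\lambda)\norm{u-v}^2\le\lambda g_1h(u)+(1-\lambda)g_1h(v)\le az_1.
\]
Dividing by $z_1$ gives $f(z)+\lambda(1-\lambda)\rho r^{q-2}\norm{u-v}^2\le a$, which implies \eqref{eq:uqc} with $\phi(t)=\rho t^q$. If $u\notin D$ or $v\notin D$, then $a=\max\{\tilde f(u),\tilde f(v)\}$. In this case \eqref{eq:uqc} follows from $f(z)\le\tilde f(z)$, since $\tilde f$ is uniformly convex with modulus $Mt^2$, and $Mt^2\ge\rho t^q$ on $[0,2R]$.

Finally, $f(z)\ge g_1z_1+g_2|z_2|$ on $D$, and $f>Mr^2\ge\norm gR$ outside $D$. Thus $f\ge\ip g\cdot$ on $C$, with equality at $y$. The gradient of the strictly convex function $\ip g\cdot+\norm{x^0-\cdot}^p/(p\gamma)$ vanishes at $y$. Therefore $\prox^p_{\gamma f}(C,x^0)=\{y\}$ and $e_1=r$.

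(b) The modulus is given by Fact~\ref{fa:norm}. The optimality condition of the convex subproblem shows that $x^{k+1}\in[0,x^k]$ and $(e_k-e_{k+1})^{p-1}=(q\nu/\sigma_q)e_{k+1}^{q-1}$.
\end{proof}

\begin{remark}[{Comparison with \cite[Theorem~4.9]{AIKL}}]
For $p=q=2$, Theorem~\ref{th:rates}(b) returns the factor $(1+\nu)^{-1}$, which is therefore exact. For $p=q>2$ and $\nu>1$, we have $\Theta_p(\nu)^{p-1}\ge1+\nu$. This follows from the first branch of \eqref{eq:closed} if $p\le3$, and from Lemma~\ref{le:Theta}(b) if $p\ge3$. Our factor is thus strictly smaller than $(\nu+2^{1-3p/2}/p)^{-1/(p-1)}$. For $1<q\le p<2$, the bound $\phi(t)\ge\rho t^q$ is assumed in \cite{AIKL} only on $[0,1)$, and Theorem~\ref{th:rates} applies once $e_k<1$. It gives a linear rate for $p=q$ and a superlinear rate for $p>q$, with no condition on $\nu$. By Proposition~\ref{pr:moduli}(b), this last case arises only when $C$ lies in a line.
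\end{remark}

\subsection{Complexity analysis}

For $0<\eps<R$, let $\mathcal N(\nu,\eps):=\min\{k\mid R_k(\nu)\le\eps\}$. Under the assumptions of Theorem~\ref{th:rates}, HiPPA satisfies $e_k\le\eps$ for all $k\ge\mathcal N(\nu,\eps)$. A single formula describes this number in all regimes.

\begin{theorem}[Global iteration complexity]\label{th:complexity}
For all $\nu>0$ and $0<\eps<R$,
\[
\mathcal N(\nu,\eps)\asymp1+I(\nu,\eps),\qquad\text{where}\quad I(\nu,\eps):=\int_\eps^R\frac{dt}{t\,\omega(\nu t^{q-p})}.
\]
\end{theorem}
\begin{proof}
Fix $k$ and put $\mu:=\nu R_{k+1}^{q-p}$. For $t\in[R_{k+1},R_k]$, the number $\nu t^{q-p}$ lies between $\mu$ and $\mu':=\mu\,\Theta_p(\mu)^{q-p}$. The ratio $\omega(\mu')/\omega(\mu)$ is a continuous positive function of $\mu$. It tends to $1$ as $\mu\downarrow0$ and to $(q-1)/(p-1)$ as $\mu\to\infty$, so $\omega(\mu')\asymp\omega(\mu)$. Since $\omega$ is increasing, Lemma~\ref{le:Theta}(c) gives
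\[
\int_{R_{k+1}}^{R_k}\frac{dt}{t\,\omega(\nu t^{q-p})}\asymp\frac{\log(R_k/R_{k+1})}{\omega(\mu)}=\frac{\log\Theta_p(\mu)}{\omega(\mu)}\asymp1.
\]
The interval $[\eps,R]$ contains the first $\mathcal N(\nu,\eps)-1$ of the intervals $[R_{k+1},R_k]$ and is covered by the first $\mathcal N(\nu,\eps)\ge1$ of them. The claim follows.
\end{proof}

The integral is elementary. For $p\ne q$, substitute $\mu=\nu t^{q-p}$. A primitive of $1/(\mu\,\omega(\mu))$ is $(1-\mu^{-\theta})/\theta$ on $(0,1]$ and $\log(1+\log\mu)$ on $[1,\infty)$. Table~\ref{tab:summary} lists the result. For $p>q$, the first term is the cost of entering the superlinear phase.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Order & Rate & Order of $\mathcal N(\nu,\eps)$\\
\midrule
$p<q$ & sublinear, $k^{-1/(\theta(q-p))}$ & $(r_*/\eps)^{\theta(q-p)}+\log\big(1+\log(R/r_*)\big)$\\[1mm]
$p=q$ & linear, factor $1/\Theta_p(\nu)$ & $1+\log(R/\eps)/\omega(\nu)$\\[1mm]
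$p>q$ & superlinear, order $\frac{p-1}{q-1}$ & $(R/r_*)^{\theta(p-q)}+\log\big(1+\log(r_*/\eps)\big)$\\
\bottomrule
\end{tabular}
\caption{Dimension-free rates and complexity of HiPPA. For $p\ne q$, we put $r_*:=\nu^{1/(p-q)}$ and show the case $\eps\le r_*\le R$.}\label{tab:summary}
\end{table}

\section{Lower bounds and optimality of HiPPA}\label{sec:lower}

We now compare HiPPA with every method that has access to the same proximal operator. A bound on the proximal parameter is necessary, since one step with a large enough parameter reaches any given accuracy.

\begin{definition}[Proximal method]\label{de:method}
A \emph{proximal method} on $\R^n$ with budget $N$ and parameter bound $\gamma$ works as follows. For $k=0,\dots,N-1$, it chooses $z^k\in\R^n$ and $\gamma_k\in(0,\gamma]$, and it receives a point $y^k\in\prox^p_{\gamma_kf}(z^k)$ together with $f(y^k)$ and $f(z^k)$. It then outputs a point $z^N\in\R^n$. Each choice is a measurable function of the earlier answers and of a random seed, and may depend on $p,q,\rho,R,\gamma,N$. For definiteness, $y^k$ is the lexicographically smallest point of the proximal set.
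\end{definition}

The answers determine the high-order Moreau envelope at the query points. The model therefore covers inertia, relaxation, restarts, and line searches on $f$ or on the envelope.

\begin{theorem}[Lower bound for all proximal methods]\label{th:lower}
Let $p\ge2$, $q\ge2$, and $K:=4^{q+1}3^{pq}p/\sigma_q$. Let $\gamma,\rho,R>0$, $\nu:=\gamma\rho$, $N\in\Nz$, $0<\eps<R_N(K\nu)$, and $\alpha\in(0,1)$. There is an $n_0$ with the following property. For every $n\ge n_0$ and every proximal method on $\R^n$ with budget $N$ and parameter bound $\gamma$, there is a locally Lipschitz function $f:\R^n\to\R$, uniformly quasiconvex with modulus $\rho t^q$ and with $\norm\xb=R$, such that
\begin{equation}\label{eq:lower}
\norm{z^N-\xb}>\eps\qquad\text{and}\qquad f(z^N)-f(\xb)\ge\frac{E(R_N(K\nu))}{3^{pq}p}
\end{equation}
hold with probability at least $1-\alpha$. One can take $n_0=2N+2$ for deterministic methods, and $n_0=N+1$ for HiPPA started at $0$.
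\end{theorem}

Both bounds match \eqref{eq:main}, with $K\nu$ in place of $\nu$. To express this as a complexity, let $\mathcal C(\eps)$ be the least $N$ with the following property: in every dimension, some proximal method with budget $N$ and parameter bound $\gamma$ achieves $\norm{z^N-\xb}\le\eps$ with probability at least $1/2$ for each lsc uniformly quasiconvex $f:\R^n\to\R$ with modulus $\rho t^q$ and $\norm\xb\le R$.

\begin{corollary}[Optimality of HiPPA]\label{co:minimax}
Let $p,q\ge2$. For all $\gamma,\rho>0$ and $0<\eps<R$,
\[
\mathcal C(\eps)\asymp\mathcal N(\gamma\rho,\eps)\asymp1+\int_\eps^R\frac{dt}{t\,\omega(\gamma\rho\,t^{q-p})}.
\]
In particular, if $p=q=2$ and $\gamma\rho\le1$, then $\mathcal C(\eps)\asymp1+(\gamma\rho)^{-1}\log(R/\eps)$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:lower} with $\alpha=1/4$ and Theorem~\ref{th:rates} give $\mathcal N(K\nu,\eps)\le\mathcal C(\eps)\le\mathcal N(\nu,\eps)$. Since $\theta\le1$, the function $\omega(\mu)/\mu$ is nonincreasing, and so $I(K\nu,\eps)\ge I(\nu,\eps)/K$. Now apply Theorem~\ref{th:complexity}.
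\end{proof}

The proof of Theorem~\ref{th:lower} follows the classical plan of a maximum of pieces that discloses one hidden direction per query \cite{NY}. The directions are chosen adversarially or at random, as in \cite{WS,CDHS}. Such chains have been used for high-order proximal oracles on convex functions in \cite{ABJS}. The additional ingredient here is a steep drop in each piece, which Proposition~\ref{pr:calculus}(b) allows and convexity would forbid. A piece can then lie far above the minimal value, have a small slope where it is queried, and still be inactive at the minimizer.

\subsection{Construction of the hard function}

Fix the data of Theorem~\ref{th:lower}. Put $A:=\rho/\sigma_q$, $b:=3^q$, and $r_{N+1}:=0$. For $0\le k\le N$, let
\[
r_k:=R_k(K\nu),\qquad m_k:=(r_k^2-r_{k+1}^2)^{1/2},\qquad\tau_k:=m_k/b,\qquad A_k:=(1+2^{-k})A.
\]
The gaps $\delta_k$ and the levels $a_k$ are
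\[
\delta_k:=bAr_{k+1}^q\quad(k<N),\qquad\delta_N:=\frac{\tau_N^p}{p\gamma},\qquad a_k:=\sum_{l=k}^N\delta_l,\qquad a_{N+1}:=0.
\]
For $k<N$, we have $(m_k/r_{k+1})^2=\Theta_p(K\nu r_{k+1}^{q-p})^2-1$. By Lemma~\ref{le:Theta}(b), both $m_k^p$ and $m_k^{p-1}r_{k+1}$ are at least $K\nu r_{k+1}^q$. Since $K\nu=4^{q+1}b^pp\gamma A$, we obtain
\begin{equation}\label{eq:param}
\tau_k^{p-1}\min\{\tau_k,r_{k+1}\}\ge4^{q+1}p\gamma Ar_{k+1}^q\quad(k<N),\qquad\tau_k^p\ge p\gamma\delta_k\quad(k\le N).
\end{equation}

Let $u_0,\dots,u_N\in\R^n$ be orthonormal; we call this family the \emph{frame}. From now on, $y_l:=\ip y{u_l}$ for $y\in\R^n$, and coordinate indices range over $0,\dots,N$. Put $c^k:=\sum_{l\le k}m_lu_l$ and $\xb:=c^N$, so that $\norm\xb=R$ and $\norm{\xb-c^k}=r_{k+1}$. The functions $d_k(y):=(\norm{y-c^k}^2+r_{k+1}^2)^{1/2}$ are $1$-Lipschitz and satisfy
\begin{equation}\label{eq:d}
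d_k(y)^2=\norm y^2+R^2-2\sum_{l\le k}m_ly_l.
\end{equation}
For $k<N$, define
\[
\psi_k(y):=A_kd_k(y)^q+\delta_k\Big(1-\frac{y_k}{m_k}\Big)_+,\qquad f_k:=a_{k+1}+\psi_k-M(\delta_k-\psi_k)_+,\qquad U_k:=\{\psi_k<\delta_k\}.
\]
Since $\psi_k(\xb)=2^{q/2}A_kr_{k+1}^q<\delta_k$, we can fix $M>0$, independent of $n$ and of the frame, such that $f_k(\xb)\le0$ for all $k<N$. Finally, $d_N(y)=\norm{y-\xb}$ and $m_N=r_N$, and we put
\[
f_N:=A_Nd_N^q+\delta_N\min\{1,2d_N/r_N\},\qquad U_N:=\mathbf B(\xb;r_N/2),\qquad f:=\max_{0\le k\le N}f_k.
\]

\begin{lemma}[Properties of the hard function]\label{le:hard}
The following statements hold for $0\le k\le N$:
\begin{enumerate}
\item $f$ is locally Lipschitz and uniformly quasiconvex on $\R^n$ with modulus $\rho t^q$, and $f\ge0=f(\xb)$. On $\mathbf B(0;5R)$, it has a Lipschitz constant $L$ that is independent of $n$ and of the frame.
\item If $y\notin U_k$, then $f_k(y)\ge a_k$.
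\item If $y\in U_k$, then $y_k>\tau_k$. If in addition $k<N$, then $d_k(y)<3r_{k+1}$ and $\norm y<4R$.
\item $f_k(y)\le a_k+A_kd_k(y)^q+\delta_k(-y_k)_+/m_k$ for all $y\in\R^n$.
\item If $k<N$, $\norm w\le\norm y$, and $w_l=y_l$ for all $l\le k$, then $\psi_k(w)\le\psi_k(y)$ and $f_k(w)\le f_k(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Proposition~\ref{pr:calculus}(c), the functions $\psi_k$ and $A_Nd_N^q$ are uniformly convex with modulus $\rho t^q$. Parts (b) and (a) of that proposition then apply to the $f_k$ and to $f$. We have $f\ge f_N\ge0$, and $f(\xb)=0$ by the choice of $M$. Lastly, $f$ is a fixed locally Lipschitz function of the quantities $d_k(y)$ and $y_k$. These are $1$-Lipschitz in $y$ and bounded by $6R$ on $\mathbf B(0;5R)$.

(b) For $k<N$, $f_k(y)=a_{k+1}+\psi_k(y)\ge a_{k+1}+\delta_k=a_k$. For $k=N$, $f_N(y)\ge\delta_N=a_N$.

(c) For $k<N$, the inequality $\psi_k(y)<\delta_k$ reads $A_kd_k(y)^q<\delta_k\min\{1,y_k/m_k\}$. The left side is at least $Ar_{k+1}^q=\delta_k/b$, so $y_k>\tau_k$. Also $d_k(y)^q<\delta_k/A=(3r_{k+1})^q$, and $\norm y\le\norm{c^k}+d_k(y)<4R$. For $k=N$, we have $y_N>m_N/2>\tau_N$.

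(d) For $k<N$, use $f_k\le a_{k+1}+\psi_k$ and $(1-t)_+\le1+(-t)_+$. For $k=N$, the bound is immediate.

(e) This follows from \eqref{eq:d}, because $f_k$ is an increasing function of $\psi_k$.
\end{proof}

\subsection{One direction per query}

Let $P_k$ be the orthogonal projection onto $\{u_0,\dots,u_{k-1}\}^\perp$, where $P_0$ is the identity. Given $\eta\in(0,1)$, we call a point $x$ \emph{$k$-neutral} if
\[
\sum_{l\ge k}x_l^2\le\eta^2\norm{P_kx}^2.
\]
For $k<N$, a $k$-neutral point is also $(k+1)$-neutral, because $\norm{P_{k+1}x}^2=\norm{P_kx}^2-x_k^2$ and $\eta<1$. For $k<N$, we define the truncated function
\[
F_k:=\max\{f_0,\dots,f_{k-1},\,a_{k+1}+\psi_k\}.
\]
It is continuous and nonnegative, and it depends on the frame only through $u_0,\dots,u_k$.

\begin{lemma}[Answers at neutral points]\label{le:chain}
There is an $\eta_0\in(0,1)$, independent of $n$ and of the frame, such that the following holds for $\eta\le\eta_0$. If $k<N$, $x$ is $k$-neutral, and $\gamma'\in(0,\gamma]$, then
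\[
\prox^p_{\gamma'f}(x)=\prox^p_{\gamma'F_k}(x)\subseteq\spn\{u_0,\dots,u_k,x\},
\]
and $f=F_k$ on this proximal set and at $x$.
\end{lemma}
\begin{proof}
Let $D:=4R+(\gamma L)^{1/(p-1)}$. Since $A_k$ is strictly decreasing in $k$, we can choose $\eta_0$ such that every $\eta\le\eta_0$ satisfies
\begin{equation}\label{eq:eta}
A_i(1+2\eta)^{q/2}+\frac{\eta\,\delta_i}{m_ir_N^{q-1}}\le A_{i-1}\ \ (1\le i\le N),\qquad(2D)^p\eta<\gamma Ar_N^q,\qquad4R\eta\le\min_l\tau_l.
\end{equation}

\emph{Step 1: $f\ge F_k$ outside $U_k$, and $f\le F_k$ at every $(k+1)$-neutral point.}
The first claim holds because $f_k=a_{k+1}+\psi_k$ outside $U_k$. Let $y$ be $(k+1)$-neutral, and put $d:=d_k(y)\ge r_{k+1}\ge r_N$. As $P_{k+1}y=P_{k+1}(y-c^k)$, we have $\sum_{l>k}y_l^2\le\eta^2d^2$. For $i>k$, \eqref{eq:d} and the Cauchy--Schwarz inequality give
\[
d_i(y)^2\le d^2+2r_{k+1}\eta d\le(1+2\eta)d^2,\qquad|y_i|\le\eta d\le\eta d^q/r_N^{q-1}.
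\]
By Lemma~\ref{le:hard}(d) and \eqref{eq:eta}, $f_i(y)\le a_i+A_{i-1}d^q\le a_{k+1}+A_kd^q\le F_k(y)$. For $i\le k$, we have $f_i\le F_k$ everywhere.

\emph{Step 2: every $y\in\prox^p_{\gamma'F_k}(x)$ lies in $V:=\spn\{u_0,\dots,u_k,x\}$ and is $(k+1)$-neutral.}
By Lemma~\ref{le:hard}(e), projecting $y$ onto $V$ does not increase $F_k$. It strictly decreases the distance to $x$ unless $y\in V$. Thus $y\in V$, and $P_{k+1}y$ is a multiple of $P_{k+1}x$. Since $x$ is $(k+1)$-neutral, so is $y$.

\emph{Step 3: no $y\in\prox^p_{\gamma'f}(x)$ lies in $U_k$.}
Suppose that $y\in U_k$. We show that
\[
w:=y-tu_k-\sum_{l>k}y_lu_l,\qquad t:=\min\{\tau_k,r_{k+1}\},
\]
has a smaller value than $y$ in the subproblem. By Lemma~\ref{le:hard}(c), $0<w_k<y_k$, and so $\norm w\le\norm y<4R$. Let $J:=\{l>k\mid y\in U_l\}$.

We first bound the increase of $f$. Let $j$ be the least element of $\{k+1,\dots,N+1\}\setminus J$. By Lemma~\ref{le:hard}(a) and (b), $f(y)\ge a_j$. Therefore $a_k\le f(y)+\delta_k+\sum_{l\in J}\delta_l$. For $i<k$, Lemma~\ref{le:hard}(e) gives $f_i(w)\le f(y)$. For $i\ge k$, we have $w_i\ge0$, and \eqref{eq:d} gives
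\[
d_i(w)=d_k(w)\le d_k(w+tu_k)+t\le d_k(y)+t\le4r_{k+1}.
\]
Hence $f_i(w)\le a_k+2\cdot4^qAr_{k+1}^q$ by Lemma~\ref{le:hard}(d). Since $\delta_k\le4^qAr_{k+1}^q$, it follows that
\begin{equation}\label{eq:loss}
f(w)-f(y)\le T:=3\cdot4^qAr_{k+1}^q+\sum_{l\in J}\delta_l.
\end{equation}

We next bound the decrease of the regularizer, at first with $x^\circ:=x-\sum_{l\ge k}x_lu_l$ in place of $x$. For some $Q\ge0$,
\[
\norm{y-x^\circ}^2=Q+\sum_{l\ge k}y_l^2,\qquad\norm{w-x^\circ}^2=Q+w_k^2.
\]
As $p\ge2$, the function $s\mapsto s^{p/2}$ is convex and superadditive on $[0,\infty)$. Together with $y_k^p-w_k^p\ge ty_k^{p-1}$, Lemma~\ref{le:hard}(c), and \eqref{eq:param}, this yields
\begin{equation}\label{eq:gain}
\begin{aligned}
\norm{y-x^\circ}^p-\norm{w-x^\circ}^p&\ge\Big(\sum_{l\ge k}y_l^2\Big)^{p/2}-w_k^p\ge y_k^p-w_k^p+\sum_{l>k}|y_l|^p\\
&\ge t\tau_k^{p-1}+\sum_{l\in J}\tau_l^p\ge p\gamma\,(T+Ar_N^q).
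\end{aligned}
\end{equation}

It remains to pass from $x^\circ$ to $x$. The function $f$ is $L$-Lipschitz near $y$, so the optimality of $y$ in the direction $x-y$ gives $\norm{x-y}^{p-1}\le\gamma L$. Thus $x$, $x^\circ$, $y$, and $w$ have norm at most $D$, and $\norm{x-x^\circ}\le\eta D$ by neutrality. Replacing $x^\circ$ by $x$ changes the left side of \eqref{eq:gain} by at most $2p(2D)^{p-1}\eta D$, which is less than $p\gamma Ar_N^q$ by \eqref{eq:eta}. With \eqref{eq:loss}, we conclude that
\[
\norm{y-x}^p-\norm{w-x}^p>p\gamma T\ge p\gamma'\big(f(w)-f(y)\big).
\]
This contradicts the optimality of $y$.

\emph{Step 4: the answers coincide.}
Let $\Phi$ and $\Phi_k$ be the objectives of the subproblems at $x$ for $f$ and $F_k$. Let $y$ be any minimizer of $\Phi$, and $y'$ any minimizer of $\Phi_k$. By Steps 1--3,
\[
\Phi(y')\le\Phi_k(y')\le\Phi_k(y)\le\Phi(y)\le\Phi(y').
\]
Equality holds throughout, so the two proximal sets coincide and $f=F_k$ on them. Moreover $x\notin U_k$, since otherwise $\tau_k<x_k\le\eta\norm x<4R\eta$, contrary to \eqref{eq:eta}. Step~1 then gives $f(x)=F_k(x)$.
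\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $\eta\in(0,\eta_0]$ such that $(1-\eta^2)^{1/2}r_N>\max\{\eps,r_N/2\}$. Consider the \emph{simulated run} of the method, in which query $k$ is answered with $F_k$ in place of $f$. In this run, $z^k$ depends only on the seed and on $u_0,\dots,u_{k-1}$, for $0\le k\le N$.

Suppose that $z^k$ is $k$-neutral for every $0\le k\le N$. By Lemma~\ref{le:chain} and induction on $k$, the simulated run is then the true run on $f$. With $v:=\norm{P_Nz^N}$, we have
\[
\norm{z^N-\xb}^2\ge\norm{P_Nz^N-r_Nu_N}^2\ge v^2-2\eta r_Nv+r_N^2\ge(1-\eta^2)r_N^2.
\]
Hence $\norm{z^N-\xb}>\max\{\eps,r_N/2\}$, and
\[
f(z^N)\ge f_N(z^N)\ge\rho\,(r_N/2)^q+\frac{r_N^p}{pb^p\gamma}\ge\frac{E(r_N)}{pb^p}.
\]
This is \eqref{eq:lower}. It remains to secure neutrality.

\emph{HiPPA.} Take any frame in dimension $n\ge N+1$. A point of $\spn\{u_0,\dots,u_{k-1}\}$ is $k$-neutral. Starting from $x^0=0$, Lemma~\ref{le:chain} shows by induction that $x^k$ lies in this span for all $k\le N$.

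\emph{Deterministic methods.} Let $n\ge2N+2$, and build the frame during the simulated run. Once $z^k$ is known, choose a unit vector $u_k$ orthogonal to $z^0,\dots,z^k$ and $u_0,\dots,u_{k-1}$. Then $\ip{z^k}{u_l}=0$ for all $l\ge k$.

\emph{Randomized methods.} Let $n\ge(N+1)^2/(\alpha\eta^2)$, and draw the frame uniformly at random, independently of the seed. Condition on the seed and on $u_0,\dots,u_{k-1}$. Then $z^k$ and $P_k$ are fixed, and each $u_l$ with $l\ge k$ is uniform on the unit sphere of the range of $P_k$. The conditional expectation of $\sum_{l\ge k}\ip{z^k}{u_l}^2$ is therefore
\[
\frac{N+1-k}{n-k}\norm{P_kz^k}^2\le\frac{N+1}n\norm{P_kz^k}^2.
\]
By Markov's inequality, $z^k$ fails to be $k$-neutral with probability at most $(N+1)/(n\eta^2)$. A union bound over $k=0,\dots,N$ shows that \eqref{eq:lower} holds with probability at least $1-\alpha$ over the frame and the seed. Hence, for some fixed frame, it holds with probability at least $1-\alpha$ over the seed.
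\end{proof}

\begin{remark}[The effect of the dimension]\label{re:dimension}
Let $2<p<q$ and $\gamma_k=\gamma$. In each fixed dimension, the worst-case error of HiPPA after $N$ steps is of order $N^{-(p-1)/(q-p)}$, by Theorem~\ref{th:rates}(d), Proposition~\ref{pr:exact}(b), and \eqref{eq:Sasymp}. Over all dimensions, it is of the larger order $N^{-p/(2(q-p))}$, by Theorems~\ref{th:rates}(a) and~\ref{th:lower}, and dimension $N+1$ already attains this order. For differentiable uniformly convex functions, the faster rate holds with a dimension-free constant \cite[Theorem~3.3]{LP}.
\end{remark}

\subsection{Orders below two}

Let $1<p<2\le q$. Then $R_k=S_k$, so Proposition~\ref{pr:exact}(b) shows that the bound $e_k\le R_k(\nu)$ is again sharp for HiPPA, up to a constant factor in $\nu$. Its worst-case error is thus of order $k^{-(p-1)/(q-p)}$. However, HiPPA is no longer optimal. A faster method keeps the direction of the proximal step and prescribes its length, in the manner of normalized subgradient methods for quasiconvex functions \cite{Kiwiel}.

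\begin{proposition}[A faster relaxed method]\label{pr:relaxed}
Let $1<p<2\le q$, let $f$ be as in \eqref{eq:problem} and uniformly quasiconvex on $C$ with modulus $\rho t^q$, and let $\nu:=\gamma\rho$ and $\norm{z^0-\xb}\le T_0:=R$. For $k\in\Nz$, choose $y^k\in\prox^p_{\gamma f}(C,z^k)$. If $y^k=z^k$, then $z^k=\xb$ and the method stops. Otherwise, set
\[
h_k:=\min\Big\{\frac{T_k}2,\ \nu^{1/p}\Big(\frac{T_k}2\Big)^{q/p}\Big\},\qquad z^{k+1}:=z^k+h_k\frac{y^k-z^k}{\norm{y^k-z^k}},\qquad T_{k+1}:=(T_k^2-h_k^2)^{1/2}.
\]
Then $\norm{z^k-\xb}\le T_k=\mathcal O(k^{-p/(2(q-p))})$, with a constant independent of $n$.
\end{proposition}
\begin{proof}
The claim on stopping follows from Lemma~\ref{le:step}(b). Assume $\norm{z^k-\xb}\le T_k$ and $s:=\norm{y^k-z^k}>0$. Put $u:=(y^k-z^k)/s$ and $a:=\ip u{\xb-z^k}$, and let $d$ be the distance from $\xb$ to the line $z^k+\R u$. Lemma~\ref{le:step}(a) gives $s^{p-1}(a-s)\ge\nu\norm{y^k-\xb}^q\ge\nu d^q$. Hence $a\ge s>0$ and $a^p\ge\nu d^q$.

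We have $\norm{z^{k+1}-\xb}^2=(a-h_k)^2+d^2$. If $a\ge h_k$, this is at most $a^2+d^2-h_k^2\le T_{k+1}^2$. If $a<h_k$, then $d\le T_k/2$, and it is at most $T_k^2/2\le T_{k+1}^2$.

The numbers $T_k$ decrease to $0$. Put $\beta:=2(q-p)/p>0$. For large $k$, we have $T_{k+1}^2=T_k^2(1-cT_k^\beta)$ with $c:=(2^{-q}\nu)^{2/p}$. Thus $T_{k+1}^{-\beta}-T_k^{-\beta}\to c\beta/2$, which gives the rate.
\end{proof}

Since $p/2>p-1$ for $p<2$, this method beats HiPPA by a power of $k$. Together with Corollary~\ref{co:minimax}, this shows that for $q\ge2$, HiPPA has the optimal order of dimension-free complexity if and only if $p\ge2$.

\section{Conclusion}\label{sec:conclusion}

For uniformly quasiconvex functions with modulus $\rho t^q$, $q\ge2$, we established the following:
\begin{itemize}
\item For every $p>1$ and every proximal parameter, the exact one-step bound of HiPPA is $\Psi_{\gamma\rho}(e_{k+1})\le e_k$, and the worst-case iteration complexity has the order given in Theorem~\ref{th:complexity}.
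\item For $p\ge2$, this order is optimal among all deterministic and randomized proximal methods. For $p<2$, it is not.
\item For $2<p<q$, the sharp rate in fixed dimension is faster than the sharp dimension-free rate.
\end{itemize}
Three points remain open. We have not determined the optimal complexity for $p<2$, where Proposition~\ref{pr:relaxed} is only an upper bound. The constant $K$ in Theorem~\ref{th:lower} has not been optimized, so constant-factor gains from relaxation or inertia are not excluded. Finally, the best dependence on $n$ in Theorem~\ref{th:rates}(d) is not settled here.

\end{document}
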